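# The Exact Convergence Order of Quasi Branch and Bound for Smooth Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi branch and bound uses bounds which need to be valid only on cubes that contain a global minimizer. We determine exactly how much this freedom improves the convergence order for smooth unconstrained problems in high dimension $d$.

Consider rules that make $k$ adaptive rounds of linear measurements of the objective, such as values or derivatives. Suppose the budget suffices for a Taylor polynomial of degree $m$ in each round, but is at most a small multiple of $d^{m+1}$. For fixed $m,k$ and large $d$, the optimal order of true lower bounds is $m+1$. Quasi-lower bounds do better in only two cases. For $m=0$ their optimal order is $2$. For $m=2$, the budget of Newton's method, it is exactly
$$4-2^{1-k}.$$
This order is attained by $k$ trust-region Newton steps, and no rule within the budget improves on it, even with randomization and unlimited computation.

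Inside a search tree the steps can be spread over the ancestors of a cube. This gives an algorithm, qBnB(4), which has fourth order convergence and uses one Hessian and one trust-region step per cube.

## 1 Introduction

We study the certified global minimization of a smooth function over a cube in $\mathbb R^d$. Branch and bound (BnB) algorithms subdivide the cube, and discard a sub-cube when its lower bound exceeds a known function value. A bounding rule has *convergence order* $\alpha$ if its error on cubes of radius $r$ is $O(r^\alpha)$. The order governs how many cubes survive around the minimizers [3, 4].

Dym and Kovalsky [2] observed that the bound only needs to be correct on cubes that contain a global minimizer. Such bounds are called *quasi-lower bounds*, and the resulting algorithms are called *qBnB* algorithms. For general smooth functions, Dym [1] gave two of them. The algorithm qBnB(2) has order two and uses one function value per cube. The algorithm qBnB(3) has order three and uses a few Newton iterations per cube. These examples leave open how much quasi-lower bounds can gain in general. In particular, true lower bounds also reach order three from a Hessian [6, 7].

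We answer this question in terms of the information that a rule collects. Suppose it makes $k$ rounds of linear measurements, with $N$ measurements in total. For fixed $m,k$, large $d$, a small constant $c_0=c_0(m,k)$, and
$$k\tbinom{d+m}{m}\le N\le c_0d^{m+1},$$
Theorem 1 gives the following optimal orders for unconstrained problems.

| Budget per round | Lower bounds | Quasi-lower bounds |
|---|---|---|
| $m=0$ (a value) | $1$ | $2$ |
| $m=1$ (a gradient) | $2$ | $2$ |
| $m=2$ (a Hessian) | $3$ | $4-2^{1-k}$ |
| $m\ge3$ | $m+1$ | $m+1$ |

The main new result is the row $m=2$. Successive Newton steps give the orders $3,\ 3\tfrac12,\ 3\tfrac34,\dots$, with no convexity or non-degeneracy assumption. Each of these exponents is optimal, even against rules that evaluate a small multiple of $d$ Hessians in parallel in every round. It follows that $(1+o(1))\log_2\log(1/r)$ rounds of $O(d^2)$ measurements are necessary and sufficient for order four with a constant independent of $d$.

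The proof also yields an algorithm. If each cube takes one Newton step from the sample point of its parent, the error is $O(r^4)$ throughout the search tree. The resulting algorithm, qBnB(4), needs an upper bound on fourth derivatives, but evaluates no derivative of order above two.

**Paper organization.** Section 2 sets up the model and discusses earlier work. Section 3 states the main theorem and settles its elementary cases. Section 4 constructs the optimal rules and qBnB(4). Section 5 proves the matching impossibility result.

## 2 Background

### 2.1 Problem definition and notation

We follow the notation of [1]. A cube $\mathcal C$ is a product of non-degenerate closed intervals. Its center is $x_{\mathcal C}$, its radius $r(\mathcal C)$ is half its diameter, and $B(\mathcal C)$ is its closed circumscribed ball. We minimize $f$ over a cube $\mathcal C_0$, and write $f_*$ for the minimum and $x_*$ for a minimizer. The gradient and Hessian are $g$ and $H$, and $|\cdot|$ is the Euclidean norm.

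We call the problem *unconstrained* if $f$ is defined on $\mathbb R^d$ and $f\ge f_*$ everywhere. In [1] this is required only near $\mathcal C_0$. A smooth cutoff to a constant reduces that case to ours, at the price of larger derivative bounds. Box constraints are treated in Subsection 4.4.

For the optimality statements we take $\mathcal C_0=[-1,1]^d$. We let $\mathcal F_s$ be the class of unconstrained problems with $f\in C^s(\mathbb R^d)$ and $\sup_x\|D^jf(x)\|\le1$ for $0\le j\le s$.

### 2.2 Bounding rules and their cost

A *measurement* is a continuous linear functional of $f$. Examples are a function value, a partial derivative at a point, or a linear combination of these.

**Definition 1.** Given a cube $\mathcal C\subseteq\mathcal C_0$, a *$(k,N)$-rule* makes $k$ rounds of measurements, at most $N$ in total. The measurements of a round may depend on $\mathcal C$, on a random seed, and on the answers of earlier rounds. The rule then selects a sample point $\mathbf x(\mathcal C)\in\mathbb R^d$, receives $f(\mathbf x(\mathcal C))$, and returns a number $\mathbf b(\mathcal C)$. All choices are measurable, and computation is free.

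1. It is a *lower bound rule* if $\mathbf b(\mathcal C)\le\min_{\mathcal C}f$ for all $f\in\mathcal F_s$, all cubes and all seeds.
2. It is a *quasi-lower bound rule* if this inequality holds whenever $\mathcal C$ contains a global minimizer. We then write $\mathbf{qlb}$ for $\mathbf b$.
3. It has *order* $\alpha$ if there is a constant $c$ such that, for every $f\in\mathcal F_s$ and every $\mathcal C$, with probability at least $1/2$,
$$f(\mathbf x(\mathcal C))-\mathbf b(\mathcal C)\le c\,r(\mathcal C)^\alpha .$$

The constant $c$ may depend on $d$. Our impossibility results allow sample points anywhere, while the rules attaining the orders of Theorem 1 can keep them in $\mathcal C$.

### 2.3 Earlier work

Taylor models of degree $m$ have order $m+1$ [5]. Third order BnB bounds appear in [6], and recently in [7]. The rule of qBnB(2) is $\mathbf{qlb}(\mathcal C)=f(x_{\mathcal C})-\frac{L_2}2r^2$, where $L_2$ bounds the Hessian from above [1, 2]. Regularity assumed only at an optimum also underlies the optimistic search of Munos [8].

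Our rules use the fact that non-negativity constrains third derivatives through second and fourth derivatives. This is familiar from the work of Fefferman and Phong [9]. For convex functions, Nesterov [10] used a related principle to obtain third order rates from a second order oracle. We have no convexity, and the control of the third derivative improves only as the iterates approach $f_*$. This is why the order depends on $k$.

Chains of hidden directions are a standard tool for oracle lower bounds [11, 12], and our case $m=1$ is a version of the Krylov obstruction. Kacham and Woodruff [13] prove lower bounds on the number of rounds of general linear measurements, for matrix recovery. The preprint [14] hides cubic couplings from Hessian queries in convex problems. To our knowledge, the exponents $4-2^{1-k}$ and the multiscale construction that forces them are new.

## 3 The optimal convergence order

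**Theorem 1.** Let $m\ge0$, $k\ge1$ and $s\ge\max\{4,m+1\}$. There are $c_0>0$ and $d_0$, depending only on $m$ and $k$, such that the following holds whenever $d\ge d_0$ and $k\binom{d+m}m\le N\le c_0d^{m+1}$.

1. The largest order of a $(k,N)$ lower bound rule on $\mathcal F_s$ is $m+1$.
2. The largest order of a $(k,N)$ quasi-lower bound rule on $\mathcal F_s$ is $2$ if $m=0$, is $4-2^{1-k}$ if $m=2$, and is $m+1$ otherwise.

Each of these orders is attained by a deterministic rule that uses only function values.

The proof is assembled in Subsection 5.4. We begin with the cases that need only interpolation and linear algebra. Throughout, $\chi:\mathbb R^d\to[0,1]$ is a product of fixed smooth one-dimensional cutoffs. It is supported in $[-1,1]^d$ and equals $1$ on $[-\frac12,\frac12]^d$.

**Proposition 1.** Let $s\ge m+1$.

1. There is a lower bound rule of order $m+1$ that uses one round of $\binom{d+m}m$ function values.
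2. If $N+1<\binom{d+m}{m+1}$, then no $(k,N)$ lower bound rule has order above $m+1$. If in addition $m\ge3$, the same holds for quasi-lower bound rules.

*Proof.* For the first claim, interpolate $f$ by a polynomial of degree $m$ at the points $x_{\mathcal C}+r\beta$, where $\beta\in\mathbb N_0^d$ and $\sum_i\beta_i\le m$. The error on $\mathcal C$ is at most $cr^{m+1}$. Sample a minimizer of the polynomial on $\mathcal C$, and return its minimum minus $cr^{m+1}$.

For the second claim, let $0<\rho\le\frac14$ and $\mathcal C=[-2\rho,2\rho]^d$. Fix the seed, and run the rule on a function $f_0$ chosen below. The forms of degree $m+1$ make up a space of dimension $\binom{d+m}{m+1}$. So there is a nonzero form $P$ for which $\chi P$ is annihilated by all measurements of the run, including the final evaluation. Normalize it so that $\max_{|x|=1}|P(x)|=1=-P(y)$ for some unit vector $y$. The rule behaves identically on $f_0$ and on $f_0$ plus any multiple of $\chi P$. Below, $\kappa=\kappa(d,m,s)>0$ is small enough that all the functions lie in $\mathcal F_s$.

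For a lower bound rule take $f_0=0$. Validity for $\kappa\chi P$ forces $\mathbf b(\mathcal C)\le-\kappa\rho^{m+1}$. So the error on $f_0$ is at least $\kappa\rho^{m+1}$.

For a quasi-lower bound rule and $m\ge3$, take
$$f_0=\kappa\chi\cdot(|x|^4-2\rho^2|x|^2),\qquad f_1=f_0+\kappa\delta\chi P,\qquad \delta=\tfrac12d^{-(m-3)/2}.$$
Since $\delta|P|\le\frac12|x|^4$ on $\mathcal C_0$, we have $f_1\ge0$ for $|x|\ge2\rho$. Also $f_1(\rho y)=-\kappa(\rho^4+\delta\rho^{m+1})$. Hence $\mathcal C$ contains a minimizer of $f_1$, and $\mathbf{qlb}(\mathcal C)\le f_1(\rho y)$. As $f_0\ge-\kappa\rho^4$, the error on $f_0$ is at least $\kappa\delta\rho^{m+1}$.

Both estimates hold for every seed. Letting $\rho\to0$ proves the claim. ∎

The last argument fails for $m=2$. A hidden cubic term dominates $|x|^4$ near the origin, and so it can push the minimizer out of $\mathcal C$. The next section takes advantage of this.

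## 4 Quasi BnB beyond third order

In this section $\mathcal C_0$ is any cube and the problem is unconstrained. We assume that $f\in C^4(\mathbb R^d)$, and that we know constants $L_2,L_4>0$ with
$$H(x)\preceq L_2I\quad(x\in\mathcal C_0),\qquad D^4f(x)[h,h,h,h]\le L_4|h|^4\quad(x,h\in\mathbb R^d).\tag{1}$$
Both bounds are one-sided. We denote the quadratic Taylor model at $x$ by
$$M_x(y)=f(x)+g(x)^T(y-x)+\tfrac12(y-x)^TH(x)(y-x).$$

### 4.1 A single Newton step

For $\mu>0$ and $E\ge0$ define the increasing function
$$\Phi(\mu,E)=\Big(\sqrt\mu+\sqrt{2\mu+4\sqrt{\mu E}}\Big)^2 .$$

**Proposition 2.** Let $S$ be a compact set that contains a global minimizer $x_*$ and lies within distance $R>0$ of a point $x$. Let $\mu=L_4R^4/24$. Suppose that $f(x)-f_*\le E$, and that $y\in S$ satisfies $M_x(y)\le\min_SM_x+\mu$. Then
$$f(y)-f_*\le\Phi(\mu,E).$$

*Proof.* For a function $Q$ of one variable put $J(Q)=Q(0)+Q'(0)+\frac12Q''(0)$. We first show that every non-negative quartic $Q$ with leading coefficient $\mu$ satisfies
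$$|Q(1)-J(Q)+\mu|\le2\sqrt\mu\,\big(\sqrt{Q(0)}+\sqrt{Q(1)}\big).\tag{2}$$
Write $Q(t)=|\sqrt\mu\,t^2+at+b|^2$ with $a,b\in\mathbb C$. Its cubic coefficient is $2\sqrt\mu\operatorname{Re}a$, so the left side of (2) equals $2\sqrt\mu\,|\operatorname{Re}(a+\sqrt\mu)|$. Now (2) follows from $|a+\sqrt\mu|\le|b|+|\sqrt\mu+a+b|$.

For $z\in S$ let $\varphi_z(t)=f(x+t(z-x))-f_*$. On the whole real line $\varphi_z\ge0$ and $\varphi_z''''\le24\mu$. Moreover $\varphi_z(0)\le E$ and $J(\varphi_z)=M_x(z)-f_*$.

First take $z=x_*$. Let $Q$ be the sum of $\mu t^2(t-1)^2$ and the cubic that matches $\varphi_z$ and $\varphi_z'$ at $0$ and $1$. The Hermite remainder formula gives $Q\ge\varphi_z\ge0$. The difference $Q-\varphi_z$ has a double zero at $0$, so $J(Q)\ge J(\varphi_z)$. Since $Q(1)=0$, inequality (2) gives
$$M_x(x_*)-f_*\le\mu+2\sqrt{\mu E}.\tag{3}$$

Next take $z=y$. Let $Q$ be the sum of $\mu t^4$ and the cubic Taylor polynomial of $\varphi_z$ at $0$. Again $Q\ge\varphi_z\ge0$, and now $J(Q)=M_x(y)-f_*$. By (2), the choice of $y$, and (3),
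$$\big(\sqrt{Q(1)}-\sqrt\mu\big)^2\le J(Q)+2\sqrt{\mu E}\le2\mu+4\sqrt{\mu E}.$$
Since $f(y)-f_*\le Q(1)$, the claim follows. ∎

When $E\gg\mu$, one step therefore replaces the error $E$ by a multiple of the geometric mean $\sqrt{\mu E}$.

### 4.2 The $k$-step rule

**Algorithm.** Given $\mathcal C$ of radius $r$, let $S$ be either $B(\mathcal C)$ or $\mathcal C$. Set
$$\mu=\tfrac23L_4r^4,\qquad x_0=x_{\mathcal C},\qquad E_0=\tfrac12L_2r^2 .$$
For $j=0,\dots,k-1$, let $x_{j+1}$ minimize $M_{x_j}$ over $S$ to accuracy $\mu$, and put $E_{j+1}=\Phi(\mu,E_j)$. Return
$$\mathbf x(\mathcal C)=x_k,\qquad\mathbf{qlb}(\mathcal C)=f(x_k)-E_k .$$

**Theorem 2.** Under (1) this is a quasi-lower bound rule, and for every cube
$$f(\mathbf x(\mathcal C))-\mathbf{qlb}(\mathcal C)\le33L_4r^4\max\Big\{1,\frac{L_2}{L_4r^2}\Big\}^{2^{-k}}.\tag{4}$$
In particular it has order $4-2^{1-k}$. The error is at most $66L_4r^4$ once $2^k\ge\log_2\frac{L_2}{L_4r^2}$.

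*Proof.* Suppose $x_*\in\mathcal C$. Since $g(x_*)=0$, we have $f(x_0)-f_*\le E_0$. Proposition 2 with $R=2r$ then gives $f(x_j)-f_*\le E_j$ for all $j$. So the rule is valid.

If $E_j\le49w^2\mu$ with $w\ge1$, then
$$E_{j+1}\le\big(1+\sqrt{2+28w}\big)^2\mu\le49w\mu .$$
By induction $E_k\le49\mu\max\{1,E_0/(49\mu)\}^{2^{-k}}$, which implies (4). ∎

The case $k=0$ is qBnB(2), and the case $k=1$ already has the order of qBnB(3).

### 4.3 The algorithm qBnB(4)

We use the breadth first search of [1, Algorithm 1]. It keeps the least sampled value $\mathrm{ub}$, and bisects each cube with $\mathbf{qlb}(\mathcal C)\le\mathrm{ub}$ along a longest edge. It stops when $\mathrm{ub}$ is within $\epsilon$ of the least quasi-lower bound of the current generation.

**Algorithm.** Let $r_0=r(\mathcal C_0)$, and put $\mathbf x(\mathcal C_0)=x_{\mathcal C_0}$ and $E(\mathcal C_0)=\frac12L_2r_0^2$. For a child $\mathcal C$ of a cube $\mathcal P$:

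1. Set $R=|\mathbf x(\mathcal P)-x_{\mathcal C}|+r(\mathcal C)$ and $\mu=L_4R^4/24$.
2. Let $\mathbf x(\mathcal C)$ minimize $M_{\mathbf x(\mathcal P)}$ over $B(\mathcal C)$ to accuracy $\mu$.
3. Set $E(\mathcal C)=\Phi(\mu,E(\mathcal P))$.

For every cube, $\mathbf{qlb}(\mathcal C)=f(\mathbf x(\mathcal C))-E(\mathcal C)$.

**Theorem 3.** Assume (1).

1. **Validity.** If $\mathcal C$ contains a global minimizer, then $\mathbf{qlb}(\mathcal C)\le f_*$.
2. **Fourth order convergence.** A cube of depth $\ell$ and radius $r$ satisfies
$$f(\mathbf x(\mathcal C))-\mathbf{qlb}(\mathcal C)\le3851\,L_4r^4\max\Big\{1,\frac{L_2}{L_4r_0^2}\Big\}^{2^{-\ell}}.$$
3. **Number of cubes.** The search finds a point with $f\le f_*+\epsilon$ after visiting $O(\epsilon^{-d/4})$ cubes. Suppose also that $f(x)-f_*\ge\gamma\operatorname{dist}(x,X)^4$ within distance $r_0$ of $\mathcal C_0$, for some $\gamma>0$ and some finite set $X$. Then it visits $O(\log(1/\epsilon))$ cubes. The implied constants depend on the problem and on $d$.

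*Proof.* If $\mathcal C$ contains a minimizer, then so does $\mathcal P$. The first claim therefore follows from Proposition 2 by induction on the depth.

For the second claim, let $e\le r$ be the half-edge of $\mathcal C$ in the direction of the bisection. Then $|x_{\mathcal P}-x_{\mathcal C}|=e$ and $r(\mathcal P)^2=r^2+3e^2\le4r^2$. Hence $R\le4r$. Put $\bar\mu(r)=\frac{32}3L_4r^4$, so that $\mu\le\bar\mu(r)$ and $\bar\mu(r(\mathcal P))\le16\bar\mu(r)$. If $E(\mathcal P)\le361w^2\bar\mu(r(\mathcal P))$ with $w\ge1$, then
$$E(\mathcal C)\le\big(1+\sqrt{2+304w}\big)^2\bar\mu(r)\le361w\,\bar\mu(r).$$
At the root we may take $w^2=\max\{1,L_2/(L_4r_0^2)\}$, and induction gives the claim.

For the third claim, all cubes of depth $\ell$ are congruent, with edges and radius $r_\ell$ comparable to $2^{-\ell/d}$. Their errors are at most $cr_\ell^4$. So the search stops once $cr_\ell^4\le\epsilon$, after $O(2^\ell)=O(\epsilon^{-d/4})$ cubes.

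Every generation has a cube containing a minimizer, so $\mathrm{ub}\le f_*+cr_\ell^4$ once generation $\ell$ is built. A cube of that generation is therefore bisected only if $f(\mathbf x(\mathcal C))\le f_*+2cr_\ell^4$. Under the growth condition such a cube lies within $O(r_\ell)$ of $X$. There are $O(1)$ such cubes in each generation. ∎

Thus the cluster problem disappears even at degenerate minimizers with quartic growth.

### 4.4 Implementation details

**Cost of a step.** Minimizing a quadratic over a ball is the trust-region subproblem [15]. It reduces to a symmetric eigendecomposition and a scalar equation. The two children of a cube share the Hessian and its decomposition. As in qBnB(3), the sample point may lie in $B(\mathcal C)\setminus\mathcal C$.

**Function values only.** Suppose that third derivatives are bounded by a known constant, as they are in $\mathcal F_s$ for $s\ge3$. The quadratic that interpolates $f$ at the $\binom{d+2}2$ points $x+\delta\beta$, with $\beta\in\mathbb N_0^d$ and $\sum_i\beta_i\le2$, then differs from $M_x$ by $O(\delta)$ on bounded sets. Choose $\delta$ so that the difference on $S$ is at most $\mu/2$. An exact minimizer of the interpolant over $S$ then satisfies the hypothesis of Proposition 2. So, in exact arithmetic, each step can be carried out with one round of $\binom{d+2}2$ function values.

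**Box constraints.** Let $f$ be $C^4$ near $\mathcal C_0=\prod_i[a_i-h_i,a_i+h_i]$, with $\|D^jf\|\le K_j$ on $\mathcal C_0$ and with minimizers possibly on the boundary. Use the classical trigonometric substitution [16]
$$\tilde f(\theta)=f(a_1+h_1\cos\theta_1,\dots,a_d+h_d\cos\theta_d).$$
Minimizing $\tilde f$ over $[0,\pi]^d$ is an unconstrained problem, and every $\theta\in\mathbb R^d$ corresponds to a feasible point. Along a line of unit speed, all derivatives of positive order of the substitution have norm at most $h=\max_ih_i$. By the chain rule, $\tilde f$ satisfies (1) with
$$L_2=K_2h^2+K_1h,\qquad L_4=K_4h^4+6K_3h^3+7K_2h^2+K_1h .$$
Theorems 2 and 3 therefore apply, with cubes and radii measured in the variable $\theta$.

## 5 The limits of quasi BnB

We now show that the exponent in Theorem 2 is optimal. The obstruction is stronger than a failure to certify: a rule cannot even find a better sample point.

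Let $m\in\{1,2\}$ and $k\ge1$. Put
$$\alpha_1=2,\qquad\alpha_2=4-2^{1-k},\qquad\eta=10^{-14}\,51^{-2k}.$$
Let $n=\lfloor d/(k+1)\rfloor$ if $m=1$, and $n=\lfloor d/\binom{k+2}2\rfloor$ if $m=2$.

**Theorem 4.** Suppose that
$$n\ge10^5\,9^k,\qquad N\le\frac{n^{m+1}}{400\cdot9^k},\qquad0<\rho^{2^{1-k}}\le\eta^{k+1},\tag{5}$$
and let $\mathcal C=[-3\rho,3\rho]^d$. For every $(k,N)$-rule there is an $f\in\mathcal F_s$, with a global minimizer in $\mathcal C$, such that with probability at least $9/10$
$$f(\mathbf x(\mathcal C))-f_*>\kappa\,\eta^{k+1}\rho^{\alpha_m}.$$
Here $\kappa>0$ depends only on $d$ and $s$, and for fixed $s$ the quantity $1/\kappa$ is polynomial in $d$.

### 5.1 The hard problems

We split a vector $u\in\mathbb R^d$ into ordered *blocks* $u_b\in\mathbb R^n$ and leftover coordinates $u_{\rm rest}$. Each block has a *column* in $\{0,\dots,k\}$ and a weight $A_b\le1$. Blocks in column $0$ have no parents. Every other block has $m$ parents, which lie in the preceding column.

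* If $m=1$, the blocks are $0,\dots,k$. Block $i$ has column $i$ and weight $\eta^i$. For $i\ge1$ its parent is $q=i-1$.
* If $m=2$, the blocks are the pairs $(j,i)$ with $0\le i\le j\le k$, in lexicographic order. Block $(j,i)$ has column $i$ and weight
$$A_{(j,i)}=\eta^i\rho^{2-2^{1-j}}.$$
For $i\ge1$ its parents are $p=(j-1,i-1)$ and $q=(j,i-1)$.

Let $\omega$ be the last block. It lies in column $k$, and $A_\omega\rho^2=\eta^k\rho^{\alpha_m}$. The definitions and (5) give three properties.

* **(a)** Each weight is at most $\eta$ times the preceding one, and $\rho^2\le\eta A_\omega$.
* **(b)** If $b$ has two parents, then $p<q<b$ and $A_b^2\le\rho^2A_p$.
* **(c)** Each block is the $p$-parent of at most one block, and the $q$-parent of at most one block.

For (a), the ratio of the weights of $(j+1,0)$ and $(j,j)$ is $\eta^{-j}\rho^{2^{-j}}\le\eta$. Property (b) is the source of the exponents $2-2^{1-j}$.

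To each block attach an independent tensor $T_b$ with independent standard Gaussian entries. It has one index in $\{1,\dots,n\}$ for each parent and one for $b$. Define
$$t_b(u)=n^{-1/2}\,T_b(u_p,u_q,\cdot)\in\mathbb R^n,$$
omitting absent parents here and below. Put
$$F(u)=\sum_bA_b\Big(\tfrac12|u_b|^2-\langle t_b(u),u_b\rangle\Big)+200\rho^2\sum_b|u_b|^4+\tfrac12|u_{\rm rest}|^2 .$$
Our random objective is
$$f(x)=\kappa\,\chi(x)\,\rho^2F(x/\rho).$$
It is an affine function of the entries of the tensors.

Define $\bar u$ recursively by $\bar u_b=t_b(\bar u)$. Define also
$$z_b=T_b(v_p,v_q,\cdot),\qquad v_b=z_b/|z_b| .$$
The vectors $v_p,v_q$ are unit vectors independent of $T_b$, so $z_b$ is a standard Gaussian vector. By multilinearity,
$$v_b=\bar u_b/|\bar u_b|,\qquad|\bar u_b|=\zeta_b|\bar u_p||\bar u_q|,\qquad\text{where }\zeta_b=|z_b|/\sqrt n .$$
We will use the estimate
$$\mathbb E(\zeta_b-1)^2\le\mathbb E(\zeta_b^2-1)^2=2/n.\tag{6}$$

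Call the tensors *good* if, for all $b$ and $u$,
$$|t_b(u)|\le10|u_p||u_q|\qquad\text{and}\qquad\tfrac12\le|\bar u_b|\le2 .$$
They are good with probability at least $0.99$, as we now check.

The norm of $T_b$ is at most twice its maximum over a product of $\frac16$-nets of the sphere, each of size at most $13^n$. So the first condition fails for a given $b$ with probability at most $2\cdot13^{3n}e^{-25n/2}\le e^{-4n}$.

Each $|\bar u_b|$ is a product of fewer than $2^{k+1}$ factors $\zeta_a$, counted with multiplicity. So the second condition holds if $|\zeta_a-1|\le2^{-k-2}$ for all $a$. By (6), this fails for a given $a$ with probability at most $32\cdot4^k/n$. There are at most $(k+1)^2$ blocks, so a union bound and (5) give the claim.

For good tensors, the coefficients of the polynomial $\rho^2F(x/\rho)$ are bounded by an absolute constant. For the cubic terms this uses $A_b/\rho\le\sqrt{A_p}\le1$. We can therefore fix $\kappa$ as in Theorem 4 so that $f\in\mathcal F_s$ whenever the tensors are good.

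### 5.2 Near-minimizers are close to $\bar u$

The polynomial $F$ is coercive, so it has a minimum.

**Proposition 3.** Suppose the tensors are good and $F(u)\le\min F+\eta A_\omega$. Then $|u_b-\bar u_b|\le\frac1{10}$ for every block $b$.

*Proof.* We show by induction along the order that a block $b$ in column $i$ satisfies
$$|u_b-\bar u_b|\le51^i\,10^6\sqrt\eta .\tag{7}$$
The right side is at most $\frac1{10}$.

Assume (7) for the blocks before $b$. They have norm at most $3$, so $w=t_b(u)$ has norm at most $90$. Let $u'$ be obtained from $u$ by setting block $b$ to $w$ and all later blocks to $0$. Put
$$y_a=0\ \ (a<b),\qquad y_b=|u_b-w|,\qquad y_a=|u_a|\ \ (a>b).$$
Then $|u_a|\le90+y_a$ for every $a$, and
$$F(u)-F(u')=\tfrac12\sum_{c\ge b}A_cy_c^2-\sum_{c>b}A_c\langle t_c(u),u_c\rangle+200\rho^2\Big(\sum_{c\ge b}|u_c|^4-|w|^4\Big).\tag{8}$$

Let $c>b$ have parents $p,q$, and put $y=0$ for an absent parent. Then
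$$A_c|\langle t_c(u),u_c\rangle|\le10A_cy_p|u_q||u_c|+900A_c(90+y_q)y_c .$$
The first term is present only if $c$ has two parents and $p\ge b$. In that case $q>b$. By (b) and the inequality $\lambda\lambda'\le\frac18\lambda^2+2\lambda'^2$, the term is at most
$$\tfrac18A_py_p^2+100\rho^2\big(|u_q|^4+|u_c|^4\big).$$
By the same inequality, and since $A_c\le\eta A_q$, the second term is at most
$$\tfrac18A_cy_c^2+4\cdot900^2A_c(90^2+y_q^2)\le\tfrac18A_cy_c^2+\tfrac18A_qy_q^2+3\cdot10^{10}A_c .$$

Now sum over $c>b$ and use (c). The quartic terms are absorbed by $200\rho^2\sum_{c\ge b}|u_c|^4$. Each term $A_cy_c^2$ with $c\ge b$ is charged at most three times, each time with coefficient $\frac18$. So (8) gives
$$\eta A_\omega\ge F(u)-F(u')\ge\tfrac18A_by_b^2-3\cdot10^{10}\sum_{c>b}A_c-200\cdot90^4\rho^2 .$$
By (a) we have $\sum_{c>b}A_c\le2\eta A_b$, $\rho^2\le\eta A_b$ and $A_\omega\le A_b$. It follows that $y_b^2\le10^{12}\eta$.

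If $i=0$, then $w=\bar u_b$ and (7) follows. Otherwise, multilinearity bounds $|w-\bar u_b|=|t_b(u)-t_b(\bar u)|$ by $50$ times the largest error of a parent. Hence
$$|u_b-\bar u_b|\le(1+50\cdot51^{i-1})\,10^6\sqrt\eta,$$
which implies (7). ∎

### 5.3 Each round reveals only one column

To learn $\bar u_b$, a rule must measure $T_b$ along the directions of the parents of $b$. The next proposition shows that it cannot do so before it knows these directions. We run the rule on the random function $f$. If the rule is undefined on answers that do not arise from $\mathcal F_s$, we extend it in any measurable way.

**Proposition 4.** Let $y\in\mathbb R^n$ be a unit vector determined by the seed and the answers of the $k$ rounds. Then
$$\big(\mathbb E\langle y,v_\omega\rangle^2\big)^{1/2}\le3^k\gamma,\qquad\text{where }\gamma=\sqrt{N/n^{m+1}}+6/\sqrt n .$$

*Proof.* Let $G_t$ be the vector of all entries of the tensors in column $t$. Every measurement of $f$ has the form $\text{const}+\sum_t\langle\lambda_t,G_t\rangle$. Let $\Pi_t$ be the orthogonal projection onto the span of the vectors $\lambda_t$ of all measurements in rounds $1,\dots,t$. Thus $\Pi_0=0$ and $\operatorname{rank}\Pi_t\le N$.

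Let $\mathcal G_t$ be the $\sigma$-algebra generated by the seed, the answers of rounds $1,\dots,t$, and all $G_{t'}$ with $t'\ne t$. Both $\Pi_t$ and, for $t<k$, $\Pi_{t+1}$ are $\mathcal G_t$-measurable.

Given $\mathcal G_t$, the vector $\Pi_tG_t$ is known, and $(I-\Pi_t)G_t$ is a standard Gaussian vector in $\ker\Pi_t$. To see this, condition on the seed and the other columns, and reveal the answers one at a time. Given the earlier answers, each new answer is a fixed affine function of $G_t$.

For $b$ in column $t$ write $z_b=\Lambda_bG_t$. The $n$ rows of $\Lambda_b$ are the tensors $v_p\otimes v_q\otimes e_l$, placed in the coordinates of $T_b$. They are orthonormal and $\mathcal G_t$-measurable, and rows belonging to different blocks are orthogonal. Define
$$\sigma_t^2=\max_{b\text{ in column }t}\ \frac1n\,\mathbb E\|\Lambda_b\Pi_t\|_F^2 .$$
Then $\sigma_0=0$.

*Step 1: resampling the measured part.* Let $G'$ be an independent copy of $G_t$, and put
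$$\tilde G=(I-\Pi_t)G_t+\Pi_tG' .$$
This is a standard Gaussian vector independent of $\mathcal G_t$. For $b$ in column $t$, the vectors $\tilde z_b=\Lambda_b\tilde G$ are therefore independent standard Gaussian vectors, jointly independent of $\mathcal G_t$. Let $\tilde v_b=\tilde z_b/|\tilde z_b|$.

Conditioning on $\mathcal G_t$ gives
$$n=\mathbb E|z_b|^2=\mathbb E|\Lambda_b\Pi_tG_t|^2+n-\mathbb E\|\Lambda_b\Pi_t\|_F^2 .$$
Hence
$$\mathbb E|z_b-\tilde z_b|^2=\mathbb E|\Lambda_b\Pi_t(G_t-G')|^2=2\,\mathbb E\|\Lambda_b\Pi_t\|_F^2\le2n\sigma_t^2 .$$
Applying (6) to both $z_b$ and $\tilde z_b$, we obtain
$$\big(\mathbb E|v_b-\tilde v_b|^2\big)^{1/2}\le\sqrt2\,\sigma_t+2\sqrt{2/n}.\tag{9}$$

*Step 2: passing to the next column.* Let $c$ be a block in column $t+1$, with parents $p,q$. Define the random seminorm
$$\nu(X)=\Big(\frac1n\sum_{l=1}^n|\Pi_{t+1}(X\otimes e_l)|^2\Big)^{1/2},$$
where $X\otimes e_l$ is placed in the coordinates of $T_c$. Then
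$$\nu(X)\le|X|,\qquad\nu(v_p\otimes v_q)^2=\tfrac1n\|\Lambda_c\Pi_{t+1}\|_F^2 .$$
The vectors $\tilde v_p,\tilde v_q$ are independent and uniform on the sphere, and they are independent of $\Pi_{t+1}$. Therefore
$$\mathbb E\,\nu(\tilde v_p\otimes\tilde v_q)^2\le n^{-(m+1)}\,\mathbb E\operatorname{tr}\Pi_{t+1}\le N/n^{m+1}.$$
Also $|v_p\otimes v_q-\tilde v_p\otimes\tilde v_q|\le|v_p-\tilde v_p|+|v_q-\tilde v_q|$. The triangle inequality in $L^2$ and (9) now give
$$\sigma_{t+1}\le\sqrt{N/n^{m+1}}+2\sqrt2\,\sigma_t+4\sqrt{2/n}\le3\sigma_t+\gamma .$$
Thus $\sigma_k\le\frac12(3^k-1)\gamma$.

*Step 3: the output.* The vector $y$ is $\mathcal G_k$-measurable, so $\mathbb E\langle y,\tilde v_\omega\rangle^2=1/n$. By (9),
$$\big(\mathbb E\langle y,v_\omega\rangle^2\big)^{1/2}\le\frac{1+2\sqrt2}{\sqrt n}+\sqrt2\,\sigma_k\le3^k\gamma .\qquad∎$$

### 5.4 Completing the proofs

*Proof of Theorem 4.* Suppose the tensors are good. By Proposition 3, a minimizer $u_*$ of $F$ has blocks of norm at most $3$, and its leftover coordinates vanish. So $\rho u_*\in\mathcal C$, and $\chi=1$ on $\mathcal C$. The same proposition shows that
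$$0=F(0)>\min F+\eta A_\omega,$$
because $|\bar u_\omega|\ge\frac12$. Since $0\le\chi\le1$, we have $f(x)\ge\kappa\rho^2\min\{F(x/\rho),0\}$. It follows that $\rho u_*$ is a global minimizer of $f$. It also follows that
$$f(x)-f_*\le\kappa\eta A_\omega\rho^2=\kappa\eta^{k+1}\rho^{\alpha_m}\tag{10}$$
implies $F(x/\rho)\le\min F+\eta A_\omega$.

Let $y$ be the normalized $\omega$-block of $\mathbf x(\mathcal C)$, or a fixed unit vector if this block is zero. If the tensors are good and $\mathbf x(\mathcal C)$ satisfies (10), then Proposition 3 and $|\bar u_\omega|\ge\frac12$ give $\langle y,v_\omega\rangle\ge0.9$. By (5) we have $3^k\gamma\le\frac1{10}$. So Proposition 4 and Markov's inequality show that $\langle y,v_\omega\rangle\ge0.9$ has probability less than $0.02$.

With probability at least $0.97$, then, the tensors are good and (10) fails at $\mathbf x(\mathcal C)$. By averaging, there is a good choice of tensors for which (10) fails with probability at least $9/10$ over the seed. ∎

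*Proof of Theorem 1.* Choose $c_0$ small and $d_0$ large, so that $N+1<\binom{d+m}{m+1}$. For $m\le2$, arrange also that the first two conditions of (5) hold, using the construction for $m=1$ when $m=0$.

Proposition 1 proves the first claim, and the second claim for $m\ge3$.

For $m\le1$, order two is attained by qBnB(2). For $m=2$, order $4-2^{1-k}$ is attained by Theorem 2 with $L_2=L_4=1$, in the derivative-free form of Subsection 4.4.

Conversely, on the cube of Theorem 4 a quasi-lower bound rule satisfies $\mathbf{qlb}(\mathcal C)\le f_*$. Its error is therefore at least $f(\mathbf x(\mathcal C))-f_*$. This cube has radius $3\rho\sqrt d$, so letting $\rho\to0$ excludes every larger order. ∎

**Corollary 1.** Fix $s\ge4$. Consider a family of quasi-lower bound rules on $\mathcal F_s$, one for each $d$, with $O(d^2)$ measurements per round and $k(r)\ge1$ rounds on cubes of radius $r$. Suppose that they have order four, and that the constant $c$ and the function $k(r)$ are independent of $d$. Then, as $r\to0$,
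$$k(r)\ge\log_2\log(1/r)-2\log_2\log\log(1/r)-O(1).$$
Such a family exists with $k(r)=\log_2\log(1/r)+O(1)$.

*Proof.* Existence follows from Theorem 2. For the lower bound, let $k=k(r)$. Choose $d=2^{O(k)}$ large enough for the first two conditions of (5) with $m=2$, and put $\rho=r/(3\sqrt d)$. Either the third condition of (5) fails, or Theorem 4 gives
$$\kappa\eta^{k+1}\rho^{4-2^{1-k}}\le81\,c\,d^2\rho^4 .$$
In both cases $\rho^{-2^{1-k}}\le2^{O(k^2)}$. Hence $\log(1/r)=O(k^22^k)$, which gives the claim. ∎

There is no conflict with Theorem 3. A cube of depth $\ell$ in qBnB(4) inherits the work of $\ell$ rounds from its ancestors, and Theorem 4 counts every measurement on which the sample point depends.

## 6 Conclusions and future work

For unconstrained problems in high dimension and a fixed number of rounds, quasi-lower bounds improve the convergence order at exactly two of the budgets in Theorem 1. The first is a single function value, where qBnB(2) is optimal. The second is the budget of Newton's method, where the optimal order is $4-2^{1-k}$ and true lower bounds stop at three. Passing sample points from parent to child turns this gain into a fourth order algorithm with one Newton step per cube.

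Several questions remain. Our impossibility result needs $d$ to be exponential in $k$, and we do not know the optimal order when $d$ is small relative to $k$. The constants in Theorems 2 and 3 are not optimized, and we have not tested qBnB(4) numerically. It would be useful to compare it with the combined method qBnB(2+3) of [1], especially on problems with degenerate minimizers.
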